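# Kriging Beyond Isotropy: Efficiency Loss for Transformed Gaussian Fields with Product Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a pointwise function $F$ of finitely many independent copies of a stationary Gaussian field. Bevilacqua and Araya (2026) proved that kriging is asymptotically as accurate as the conditional mean when the latent spectral density has an isotropic power tail and $F$ is regular enough. We show that this does not extend to products of $d\ge2$ univariate Matérn-type correlations with common smoothness $\nu$. Let $a_\ell$ be the variance of the $\ell$th Hermite component of $F$. For independent uniform sites and target in $[0,1]^d$, and under a summability condition on $(a_\ell)$, the ratio of the kriging mean squared prediction error (MSPE) to the optimal MSPE tends to $\sum\ell^da_\ell/\sum\ell a_\ell$, whether or not $F$ is invertible. For the standard log-Gaussian field this is the $d$th Bell number. For nonaffine $F$, kriging is inefficient relative to the latent oracle on every design sequence on which the oracle attains the optimal Gaussian integrated rate. For $\nu<1$, kriging can attain that rate exactly when $F$ has $d$ Gaussian-square-integrable derivatives. For the skew-Gaussian field with product exponential correlation, the best integrated kriging MSPE is $n^{-3/(2d)+o(1)}$, whereas the conditional mean attains $n^{-1+o(1)}$.

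## 1. Introduction

Kriging is routinely applied to data that are not Gaussian, although it is then optimal only among linear predictors. A recent theorem supports this practice for fields of the form
$$Y(s)=F\{Z_1(s),\dots,Z_q(s)\},\tag{1.1}$$
where the $Z_j$ are independent standardized Gaussian fields with correlation $\rho$. Bevilacqua and Araya (2026) compare four predictors: an oracle that sees the latent values (O), the conditional mean (NL), kriging with the true covariance (L), and kriging with the weights of $\rho$. On dense nested designs they obtain
$$\mathrm{MSPE}_n^{\rm O}\sim\mathrm{MSPE}_n^{\rm NL}\sim\mathrm{MSPE}_n^{\rm L}\sim\mathrm{MSPE}_n^{\rho}\sim\Big(\sum_\ell \ell a_\ell\Big)v_n,\tag{1.2}$$
where $v_n$ is the latent kriging variance. For radially nonincreasing spectra, the regularity they require of $F$ does not depend on the dimension $d$. Hirano and Yajima (2013) had treated a single isotropic Matérn field.

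These results assume a spectral density asymptotic to $c\|\lambda\|^{-d-2\nu}$. In computer experiments, where $d$ is often large, the usual correlation is instead a product of univariate ones (Sacks et al., 1989; Roustant et al., 2012). Each Matérn factor satisfies the assumptions behind (1.2), so one may ask whether the product does too, at least in its conclusion.

We show that the chain (1.2) breaks in the middle. For factors of equal smoothness, uniform random sites and target, and sufficiently regular $F$, Theorem 1 gives, in probability,
$$\mathrm{MSPE}_n^{\rm O}\sim\mathrm{MSPE}_n^{\rm NL}\sim\Big(\sum_\ell \ell a_\ell\Big)v_n,\qquad \mathrm{MSPE}_n^{\rm L}\sim\mathrm{MSPE}_n^{\rho}\sim\Big(\sum_\ell \ell^d a_\ell\Big)v_n .\tag{1.3}$$
Kriging is then efficient only when $F$ is affine. Otherwise its loss grows at least exponentially with $d$. Theorem 2 is a lower bound for all designs: the loss relative to the oracle can be avoided only by giving up the optimal rate. Theorem 3 shows that for Lipschitz transformations the loss can be a power of $n$. By comparison, the counterexample of Bevilacqua and Araya within the class (1.1), their Proposition 7, needs a nonsmooth $F$ and loses a factor below $1+1/\pi$.

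The formal identity
$$\partial_1\partial_2F(Z)=F'(Z)\,\partial_1\partial_2Z+F''(Z)\,\partial_1Z\,\partial_2Z$$
suggests the mechanism. Under a product correlation the two terms are equally rough, as is familiar from stochastic calculus in the plane (Wong and Zakai, 1974; Cairoli and Walsh, 1975). A linear predictor treats both as new randomness. The second, however, is built from components that oscillate in only one coordinate, and a nonlinear predictor can learn their effect.

The usual comparison of kriging predictors (Stein, 1993) needs a ratio of spectral densities with a limit at infinity. Here the ratio converges only away from the coordinate hyperplanes, and some dense designs leave a fixed share of the error near them. Equivalence of Gaussian measures is no substitute, because the ranges of a product exponential correlation are consistently estimable (Ying, 1993). Our main step is to prove that, at random sites, the frequencies near these hyperplanes carry only $o(n)$ information about the data. Both halves of (1.3) rest on this estimate.

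Several tools are borrowed. The optimal Gaussian rate and the rank argument for lower bounds are classical (Micchelli and Wahba, 1981; Ritter, 2000). For upper bounds we use the multilevel scheme of Wasilkowski and Woźniakowski (2007) and Krieg (2019). We add fourth-moment estimates for it, because the general worst-case bounds for independent sites require logarithmic oversampling (Sonnleitner and Ullrich, 2023). Bounding excess Bayes risk by mutual information is a standard device; see Xu and Raginsky (2022).

Section 2 sets up the model and Section 3 states the main results. Section 4 gives examples, Section 5 treats fixed targets and lists limitations, and Section 6 is a short discussion. Proofs are in the appendices.

## 2. Model and predictors

Let $D=[0,1]^d$ with $d\ge2$, and let $\gamma_q$ be standard Gaussian measure on $\mathbb R^q$. In (1.1), the $Z_j$ are independent, centered, stationary Gaussian fields with unit variance and correlation $\rho(h)=\int e^{\mathrm i\lambda^{\mathsf T}h}f(\lambda)\,d\lambda$. Throughout, $F\in L^2(\gamma_q)$ is nonconstant, the law of $Y$ is known, and observations are exact.

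Let $a_\ell$ be the squared norm of the component of $F$ of Hermite degree $\ell$. Put
$$K_F(u)=\sum_{\ell\ge1}a_\ell u^\ell,\qquad \mathcal M_k=\sum_{\ell\ge1}\ell^ka_\ell .$$
Then $\mathcal M_k<\infty$ means $F\in W^{k,2}(\gamma_q)$, and $\mathcal M_1=\int\|\nabla F\|^2d\gamma_q$. The map $F$ is affine almost everywhere exactly when $a_\ell=0$ for all $\ell\ge2$. By Mehler's formula, $Y$ has covariance $K_F(\rho)$ and spectral density $f_Y=\sum_\ell a_\ell f^{*\ell}$.

Fix a design $S_n=\{s_1,\dots,s_n\}\subset D$ and a target $s_\star$. For an integrable $h\ge0$ and $w\in\mathbb R^n$, set
$$Q(h;w)=\int\Big|e^{\mathrm i\lambda^{\mathsf T}s_\star}-\sum_jw_je^{\mathrm i\lambda^{\mathsf T}s_j}\Big|^2h(\lambda)\,d\lambda,\qquad V_n(h)=\min_wQ(h;w).$$
The functional $V_n$ is monotone, homogeneous and superadditive in $h$. Write $v_n=V_n(f)$, and let $Q_n(h)$ be $Q(h;w)$ at the weights that minimize $Q(f;w)$. The two simple kriging predictors have
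$$\mathrm{MSPE}_n^{\rm L}=V_n(f_Y),\qquad \mathrm{MSPE}_n^{\rho}=Q_n(f_Y).$$

The conditional mean of $Y(s_\star)$ given $Y(S_n)$ has error $\mathrm{MSPE}_n^{\rm NL}$. Its conditional mean given all the $Z_j(S_n)$ has error $\mathrm{MSPE}_n^{\rm O}$. By Propositions 1 and 2 of Bevilacqua and Araya (2026), for every design,
$$K_F(1)v_n\le\sum_\ell a_\ell\{1-(1-v_n)^\ell\}=\mathrm{MSPE}_n^{\rm O}\le\mathrm{MSPE}_n^{\rm NL}\le\mathrm{MSPE}_n^{\rm L}\le\mathrm{MSPE}_n^{\rho}.\tag{2.1}$$
The oracle equals the conditional mean when $q=1$ and $F$ is invertible.

We write $\mathrm{IMSPE}^A(S_n)$ for the integral of $\mathrm{MSPE}_n^A$ over $s_\star\in D$. When the sites are random, each MSPE is conditional on them, and $\mathbb E$ also averages over them.

## 3. The cost of linear prediction under product correlation

**Assumption 1.** The latent spectral density is $f(\lambda)=\prod_{i=1}^df_i(\lambda_i)$. Each $f_i$ is a continuous, even, positive probability density, nonincreasing on $[0,\infty)$. For a common $\nu>0$ and constants $c_i>0$, we have $f_i(t)\sim c_i|t|^{-p}$ as $|t|\to\infty$, where $p=1+2\nu$.

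This covers products of Matérn correlations with smoothness $\nu$ and arbitrary ranges. The Matérn case $\nu=1/2$ is the product exponential correlation $\exp(-\sum_i|h_i|/\alpha_i)$.

**Assumption 2.** The points $s_\star,s_1,s_2,\dots$ are independent, uniform on $D$, and independent of the fields.

**Assumption 3.** We have $\sum_\ell a_\ell w_\nu(\ell)^d<\infty$, where $w_\nu(\ell)$ equals $\ell$ for $\nu<1$, $\ell(1+\log\ell)$ for $\nu=1$, and $\ell^\nu$ for $\nu>1$.

The weight $w_\nu$ is that of Bevilacqua and Araya, here raised to the power $d$. For $\nu<1$, Assumption 3 says that $F\in W^{d,2}(\gamma_q)$.

The relevant rate is
$$\tau_n=n^{-2\nu}(1+\log n)^{(d-1)(2\nu+1)} .$$
Write $|\lambda|_{\min}=\min_i|\lambda_i|$. For $R>0$ and $0<\eta<1$, define
$$B_R=\{\lambda:|\lambda|_{\min}\le R\},\qquad g=(1-\eta)f\,\mathbf 1_{B_R}.\tag{3.1}$$
The set $B_R$ is a union of $d$ unbounded slabs. At random sites these slabs are negligible.

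**Proposition 1.** Under Assumptions 1 and 2, $\mathbb Ev_n\asymp\tau_n$. For fixed $R$ and $\eta$,
$$\mathbb E\{v_n-V_n(f-g)\}=o(\tau_n),\qquad \mathbb EQ_n(f\mathbf 1_{B_R})=o(\tau_n).$$

**Theorem 1.** Under Assumptions 1–3,
$$\mathbb E\big|\mathrm{MSPE}_n^A-\mathcal M_1v_n\big|=o(\tau_n),\qquad A\in\{\mathrm O,\mathrm{NL}\},$$
$$\mathbb E\big|\mathrm{MSPE}_n^A-\mathcal M_dv_n\big|=o(\tau_n),\qquad A\in\{\mathrm L,\rho\}.$$
Consequently,
$$\frac{\mathrm{MSPE}_n^{\rm L}}{\mathrm{MSPE}_n^{\rm NL}}\longrightarrow\frac{\mathcal M_d}{\mathcal M_1}\quad\text{in probability},$$
and the ratio of the expectations has the same limit.

No invertibility is needed, so the gain over kriging is available from the observed data alone. By Jensen's inequality, $\mathcal M_d/\mathcal M_1\ge(\mathcal M_2/\mathcal M_1)^{d-1}$, and $\mathcal M_2>\mathcal M_1$ unless $F$ is affine. In the plane the limit is
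$$1+\frac{\int\|\nabla^2F\|^2d\gamma_q}{\int\|\nabla F\|^2d\gamma_q},$$
with the Frobenius norm on the Hessian.

The next result applies to every design and requires no regularity of $F$.

**Theorem 2.** Under Assumption 1 there is $c_0>0$, depending only on $\rho$, with the following property. Let $0<M<\sum_\ell(\ell^d-\ell)a_\ell$ and $0<\epsilon<1$. For all sufficiently large $n$ and every $n$-point design,
$$\mathrm{IMSPE}^{\rm L}(S_n)\ge(1-\epsilon)\,\mathrm{IMSPE}^{\rm O}(S_n)+c_0M\tau_n .$$

By (2.1) and Lemma 2 below, no design gives the oracle an integrated error of smaller order than $\tau_n$. By Proposition 1 this order is attained when $\mathcal M_1<\infty$.

**Corollary 1.** Suppose that Assumption 1 holds.

(a) If $F$ is not affine and $\mathrm{IMSPE}^{\rm O}(S_n)=O(\tau_n)$, then $\liminf_n\mathrm{IMSPE}^{\rm L}(S_n)/\mathrm{IMSPE}^{\rm O}(S_n)>1$.

(b) Let $\nu<1$. Designs with $\mathrm{IMSPE}^{\rm L}(S_n)=O(\tau_n)$ exist if and only if $F\in W^{d,2}(\gamma_q)$.

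Thus Assumption 3 is sharp for $\nu<1$. The single derivative that suffices in the isotropic case is replaced by exactly $d$ derivatives. With fewer, even the exponent of $n$ can change.

**Theorem 3.** Suppose that Assumption 1 holds, and put $\bar\nu=\min(\nu,1)$.

(a) There is $C$, depending only on $\rho$, such that every $n$-point design satisfies
$$\mathrm{IMSPE}^{\rm L}(S_n)\ge\tfrac12\sum_{\ell\ge Cn^{2\bar\nu/d}}a_\ell .$$

(b) If $F$ is Lipschitz and Assumption 2 holds, then
$$\mathbb E\,\mathrm{MSPE}_n^{\rm NL}=O\{n^{-\min(2\nu,1)}(\log n)^{2d+1}\}.$$

## 4. Examples

We revisit models for which Bevilacqua and Araya (2026) establish efficiency under isotropy, using their formulas for $K_F$.

### 4.1 Smooth transformations

For the log-Gaussian field, $a_\ell$ is proportional to $\omega^{2\ell}/\ell!$. For the Gamma and product fields, only $a_2$ is nonzero. For scale modulation, $a_\ell$ is proportional to $\sigma^{2\ell-2}/(\ell-1)!$. Assumption 3 holds in each case for all $\nu$ and $d$. Theorem 1 gives the limits below, where $N_t$ is a Poisson variable with mean $t$.

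| Field | $F$ | Limit of $\mathrm{MSPE}_n^{\rm L}/\mathrm{MSPE}_n^{\rm NL}$ |
|---|---|---|
| Log-Gaussian | $e^{\mu+\omega z}$ | $\mathbb E N_{\omega^2}^d/\omega^2$ |
| Gamma | $z_1^2+\dots+z_q^2$ | $2^{d-1}$ |
| Product | $z_1z_2$ | $2^{d-1}$ |
| Scale modulation | $z_1e^{\sigma z_2}$ | $\mathbb E(1+N_{\sigma^2})^d/(1+\sigma^2)$ |

For $Y=e^Z$ the limits are the Bell numbers: $2,5,15,52$ for $d=2,3,4,5$, and $115975$ for $d=10$.

### 4.2 The skew-Gaussian field

Let $F(z_1,z_2)=\mu+\delta|z_1|+\sigma z_2$ with $\delta\ne0$. With an isotropic exponential correlation, kriging is asymptotically optimal for this field in every dimension.

**Corollary 2.** For this $F$ and the product exponential correlation, there is $c>0$ such that every $n$-point design satisfies $\mathrm{IMSPE}^{\rm L}(S_n)\ge cn^{-3/(2d)}$. Under Assumption 2,
$$\mathbb E\,\mathrm{MSPE}_n^{\rm L}=n^{-3/(2d)+o(1)},\qquad \mathbb E\,\mathrm{MSPE}_n^{\rm NL}=n^{-1+o(1)} .$$

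The exponent for linear prediction therefore decays with the dimension, while the optimal exponent does not.

## 5. Scope and limitations

### 5.1 A fixed target and factorial designs

The loss also occurs with a fixed target and nested dense designs, which is the sampling scheme of (1.2). Fix $s_\star=(x_1,\dots,x_d)$ and $k\in\{1,\dots,d\}$. Let $T_{i,m}$ consist of the first $m$ terms of a dense sequence of distinct points in $[0,1]\setminus\{x_i\}$. From the grid $\prod_i(T_{i,m}\cup\{x_i\})$, delete the points whose first $k$ coordinates are $x_1,\dots,x_k$. For $k=d$, only the target is deleted.

**Proposition 2.** Under Assumptions 1 and 3, along these designs as $m\to\infty$,
$$\mathrm{MSPE}_n^{\rm O}\sim\mathcal M_1v_n,\qquad \mathrm{MSPE}_n^{\rm L}\sim\mathrm{MSPE}_n^{\rho}\sim\mathcal M_kv_n .$$
For the product exponential correlation, $\mathrm{MSPE}_n^\rho\le\mathcal M_dv_n$ for every finite design and target.

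So every constant $\mathcal M_1,\dots,\mathcal M_d$ occurs. In the exponential case, random sites asymptotically attain the largest possible one.

### 5.2 What is not proved

Theorem 1 gives no rate of convergence. Its proof gains only logarithmic factors, so the limits in Section 4.1 should not be read as finite-sample ratios. We do not claim that Assumption 3 is sharp for $\nu\ge1$, and we do not treat factors of unequal smoothness. For noninvertible $F$, Theorem 2 and Proposition 2 compare kriging with the oracle. The comparison with the conditional mean is then proved only at random sites.

## 6. Discussion

The assumption on the shape of the spectral tail in (1.2) cannot be replaced by its coordinatewise version, even for a quadratic transformation and exponential factors. A product correlation permits prediction at a rate whose exponent does not depend on $d$. On designs that realize this rate, kriging a nonaffine transformation loses at least a constant factor to the oracle. When $F$ is scalar and invertible, the whole loss is removed by predicting on the latent scale and taking the conditional mean of $F$.

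## Organization of the appendices

Appendix A studies convolution powers of $f$. Appendix B estimates the latent kriging variance, and Appendix C the information in the slabs. Appendix D proves the theorems and Corollary 1. Appendix E proves Corollary 2 and Proposition 2.

Assumption 1 is in force throughout. The positive constants $c$ and $C$ may change from line to line, but never depend on $n$, the design, or the level $k$. Limits in $\lambda$ are taken as $|\lambda|_{\min}\to\infty$.

## Appendix A. Convolution powers of a product density

Lemmas 5 and 6 of Bevilacqua and Araya (2026), in dimension one, give
$$f_i^{*\ell}(t)\le Cw_\nu(\ell)(1+|t|)^{-p},\qquad \lim_{|t|\to\infty}f_i^{*\ell}(t)/f_i(t)=\ell,$$
with $C$ independent of $\ell$. Each ratio $f_i^{*\ell}/f_i$ is continuous and positive, and $f^{*\ell}=\prod_if_i^{*\ell}$. Hence, for some $c_\ell>0$,
$$c_\ell f\le f^{*\ell}\le Cw_\nu(\ell)^df,\qquad f^{*\ell}/f\to\ell^d.\tag{A.1}$$
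Under Assumption 3, dominated convergence gives
$$cf\le f_Y\le Cf,\qquad f_Y/f\to\mathcal M_d.\tag{A.2}$$

The value $f^{*\ell}(\lambda)$ is an integral over $\ell\times d$ arrays whose rows add up to $\lambda$. Call an array *$R$-split* if each column has exactly one entry of modulus greater than $R$, and these $d$ entries are not all in the same row. Let $\varphi_{\ell,R}(\lambda)$ be the contribution of the $R$-split arrays, and put $\pi_R=\int_{[-R,R]^d}f$.

**Lemma 1.** We have $\varphi_{\ell,R}/f\to(\ell^d-\ell)\pi_R^{\ell-1}$. Every row of an $R$-split array lies in $B_R$, and at least two rows contain an entry of modulus at least $|\lambda|_{\min}-\ell R$.

*Proof.* There are $\ell^d-\ell$ placements of the large entries, and they give disjoint sets of arrays. Suppose $|\lambda|_{\min}>\ell R$. Restricting the other entries to $[-R,R]$ then forces the designated ones to be large. Each placement therefore contributes
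$$\prod_{i=1}^d\int_{[-R,R]^{\ell-1}}f_i\Big(\lambda_i-\sum_mt_m\Big)\prod_mf_i(t_m)\,dt .$$
The limit follows because $f_i(\lambda_i-t)/f_i(\lambda_i)\to1$ uniformly for bounded $t$. The last two assertions follow from the definition. ∎

## Appendix B. The latent kriging variance

### B.1 A lower bound for every design

**Lemma 2.** There is $c_1>0$, depending only on $\rho$, such that the following holds. Let $h\ge f$ outside $B_R$, and let $N$ be an integer exceeding some $N_0(R)$. For every $n$-point design, the targets in $D$ with $V_n(h)<c_1\tau_N$ form a set of measure at most $2n/N$.

*Proof.* For fixed $R$, the number of $k\in\mathbb N^d$ with $\min_ik_i>R$ and $\prod_ik_i\le T$ is asymptotic to $T(\log T)^{d-1}/(d-1)!$. Take $T=2(d-1)!\,N/(\log N)^{d-1}$. For large $N$ we can choose a set $\Lambda$ of $N$ such points. On the cubes $2\pi(k+[0,1)^d)$, $k\in\Lambda$, we have $h\ge cT^{-p}$, with $c$ independent of $R$.

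Let $\psi(x)=(e^{2\pi\mathrm ik^{\mathsf T}x})_{k\in\Lambda}$, and let $\Pi$ be the orthogonal projection of $\mathbb C^N$ onto the span of the $\psi(s_j)$. For the target $x$ and any weights,
$$Q(h;w)\ge cT^{-p}\int_{[0,2\pi)^d}\Big\|e^{\mathrm i\theta^{\mathsf T}x}\psi(x)-\sum_jw_je^{\mathrm i\theta^{\mathsf T}s_j}\psi(s_j)\Big\|^2d\theta\ge cT^{-p}\{N-\|\Pi\psi(x)\|^2\}.$$
Since $\int_D\psi\psi^*=I$, we have $\int_D\|\Pi\psi\|^2\le n$. Thus $\|\Pi\psi\|^2\le N/2$ outside a set of measure at most $2n/N$. Finally, $NT^{-p}\asymp\tau_N$. ∎

Take $h=f$ and $N=2^mn$. Under Assumption 2, for large $n$ and all integers $m\ge0$,
$$\mathbb P(v_n<c_12^{-2\nu m}\tau_n)\le2^{1-m}.$$
Consequently,
$$\mathbb Ev_n\ge c\tau_n,\qquad \mathbb E\log(v_n/\tau_n)\ge-C,\qquad \tau_n/v_n\text{ is bounded in probability}.\tag{B.1}$$

### B.2 A multilevel decomposition

We use a standard hyperbolic-cross construction; see Dũng et al. (2018). Fix an integer $r>2\nu$. Let $\Pi_j$ be the orthogonal projection in $L^2[0,1]$ onto functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-j}$. Put $\Pi_{-1}=0$ and
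$$\Delta_j=\Pi_j-\Pi_{j-1},\qquad \Delta_{\mathbf j}=\bigotimes_i\Delta_{j_i},\qquad P_k=\sum_{|\mathbf j|\le k}\Delta_{\mathbf j},$$
where $|\mathbf j|=\sum_i|j_i|$. The $\Delta_{\mathbf j}$ are mutually orthogonal projections that sum to the identity. Let $P_k(x,y)$ be the kernel of $P_k$, and set
$$N_k=2^k(k+1)^{d-1},\qquad b_k=2^{-2\nu k}(k+1)^{d-1}.$$
Then $b_k\asymp\tau_{N_k}$ and $b_k/N_k=2^{-pk}$.

Regard one latent field $Z$ as a map from $D$ into the real Hilbert space $\mathbb H$ that it spans, with covariance as inner product and norm $|\cdot|$. For $U:D\to\mathbb H$, define
$$\|U\|_a^4=\int_D|U(x)|^4dx,\qquad \|U\|_b^4=\iint_{D^2}\langle U(x),U(y)\rangle^2dx\,dy .$$
The second is the Schatten 4-norm of the operator $T_U:\xi\mapsto\langle U(\cdot),\xi\rangle$ from $\mathbb H$ to $L^2(D)$. Neither norm increases when an orthogonal projection of $\mathbb H$ is applied to $U$.

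**Lemma 3.** For all $k\ge0$:

(i) $P_k(x,x)\le CN_k$ on $D$, and hence $\operatorname{rank}P_k\le CN_k$.

(ii) $|(I-P_k)Z(x)|^2\le Cb_k$ on $D$.

(iii) $\|(I-P_k)Z\|_b^4\le Cb_k^2/N_k$.

(iv) Let $Z'$ have spectral density $f\mathbf 1_{\{|\lambda_i|\le R\}}$ for some $i$. There is a projection $P_k'$ of rank at most $CN_k/(k+1)$ with $\int_D|(I-P'_k)Z'|^2\le C_Rb_k/(k+1)$.

*Proof.* Part (i) follows from $0\le\Delta_j(x,x)\le\Pi_j(x,x)\le C2^j$.

For (ii), put $\chi_j(t)=\min\{1,2^{-j}(1+|t|)\}^r$. The $\Pi_j$ are local, uniformly bounded on $L^\infty$, and reproduce polynomials of degree less than $r$. Taylor's formula gives $|\Delta_je^{\mathrm it\cdot}|\le C\chi_j(t)$. Since $r>2\nu$,
$$\int\chi_j\chi_{j'}f_i\le\int\chi_{\max(j,j')}f_i\le C2^{-2\nu\max(j,j')} .$$
Multiplying over coordinates,
$$|\langle\Delta_{\mathbf j}Z(x),\Delta_{\mathbf j'}Z(x)\rangle|\le C2^{-\nu|\mathbf j|}2^{-\nu|\mathbf j'|}2^{-\nu|\mathbf j-\mathbf j'|}.$$
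The series $\sum_{\mathbf j}\Delta_{\mathbf j}Z(x)$ thus converges absolutely, and its sum is $Z(x)$ by mean-square continuity. Summing over $|\mathbf j|,|\mathbf j'|>k$ and using $2ab\le a^2+b^2$ gives the bound $C\sum_{|\mathbf j|>k}2^{-2\nu|\mathbf j|}\le Cb_k$.

For (iii), first let $u(x)=\int e^{\mathrm itx}f_i(t)^{1/2}\zeta(t)\,dt$ with $\zeta\in L^2(\mathbb R)$. Split the integral at $|t|=2^j$. For $j\ge1$, the low-frequency part $u_0$ satisfies $\|\Delta_ju_0\|_2\le C2^{-jr}\|u_0^{(r)}\|_2$. Plancherel's theorem, applied to both parts, gives
$$\|\Delta_ju\|_2^2\le C\int\chi_j^2f_i|\zeta|^2,$$
and this also holds for $j=0$. Since $2r>p$, we have $\sum_j2^{pj}\chi_j(t)^2\le C(1+|t|)^p$. So $\zeta\mapsto(2^{pj/2}\Delta_ju)_j$ is a bounded operator between Hilbert spaces.

The tensor product of these $d$ operators is bounded. By the spectral representation of $Z$, this gives
$$\sum_{\mathbf j}2^{p|\mathbf j|}\|\Delta_{\mathbf j}T_Z\xi\|_2^2\le C|\xi|^2 .$$
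Hence $(I-P_k)T_Z$ has squared operator norm at most $C2^{-pk}$. Its squared Hilbert–Schmidt norm is at most $Cb_k$ by (ii). The product of these two bounds proves (iii).

For (iv), take $i=1$, and let $P'_k$ be the sum of the $\Delta_{\mathbf j}$ with $2j_1+j_2+\dots+j_d\le k$. Its rank is at most $C\sum_{j_1}2^{j_1}2^{k-2j_1}(k+1)^{d-2}$. As in (ii),
$$|\Delta_{\mathbf j}Z'(x)|^2\le C_R2^{-2rj_1}2^{-2\nu(j_2+\dots+j_d)} .$$
By orthogonality, the integrated error is at most $C_R\sum_{j_1}2^{-2rj_1}2^{-2\nu(k-2j_1)}(k+1)^{d-2}$. Both sums over $j_1$ are geometric and convergent, the second because $r>2\nu$. ∎

### B.3 Upper bounds at random sites

**Lemma 4.** Under Assumption 2, for all $n,m\ge1$,
$$\mathbb Ev_n^2\le C\tau_n^2,\qquad 0\le\mathbb Ev_n-\mathbb Ev_{n+m}\le C\sqrt{m/n}\;\tau_n .$$

*Proof.* *Step 1: a linear predictor.* Fix a small $\theta\in(0,1)$. Divide the sites into consecutive batches of sizes $m_k\asymp N_k$ with $\sup_xP_k(x,x)\le\theta m_k$. Put $U_{-1}=Z$ and
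$$U_k=U_{k-1}-\frac1{m_k}\sum_{s\in\text{batch }k}\xi_s,\qquad \xi_s(x)=P_k(x,s)U_{k-1}(s).$$
By induction, $Z-U_k$ is a linear predictor based on batches $0,\dots,k$, and as a function of $x$ it lies in the range of $P_k$. Given the earlier batches, the $\xi_s$ are independent with mean $P_kU_{k-1}$, and
$$U_k=(I-P_k)Z-\frac1{m_k}\sum_s(\xi_s-P_kU_{k-1}).\tag{B.2}$$

*Step 2: fourth moments.* Condition on the earlier batches. Abbreviate $U=U_{k-1}$, $P=P_k$, $m=m_k$ and $\kappa=\theta m$. Let $X=\sum_s\varepsilon_s\xi_s$, with independent random signs. By symmetrization, the fourth moment of the centered sum in (B.2) is at most 16 times that of $X$, in either norm.

We have $|P|\le\kappa$ and $\int P(x,s)^2dx\le\kappa$. Expansion of the fourth power gives
$$\mathbb E|X(x)|^4\le m\,\mathbb E|\xi_s(x)|^4+3m^2\{\mathbb E|\xi_s(x)|^2\}^2 .$$
Apply Cauchy–Schwarz with weight $P(x,s)^2$ to the last term, and integrate in $x$. Then
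$$\mathbb E\|X\|_a^4\le(m\kappa^3+3m^2\kappa^2)\|U\|_a^4\le4\theta^2m^4\|U\|_a^4 .$$

For the other norm,
$$\|X\|_b^4=\sum_{s,t,s',t'}\varepsilon_s\varepsilon_t\varepsilon_{s'}\varepsilon_{t'}P(s,s')P(t,t')\langle U(s),U(t)\rangle\langle U(s'),U(t')\rangle .$$
Only paired indices survive the expectation.

- Four equal indices contribute at most $m\kappa^2\|U\|_a^4$.
- The pairing $s=s'$, $t=t'$ contributes at most $m^2\kappa^2\|U\|_b^4$.
- Each of the other two pairings contributes at most $m^2\iint P(s,t)^2|U(s)|^2|U(t)|^2\le m^2\kappa\|U\|_a^4$.

Thus $\mathbb E\|X\|_b^4\le\theta^2m^4\|U\|_b^4+3m^3\|U\|_a^4$.

*Step 3: recursion.* Let $\alpha_k=(\mathbb E\|U_k\|_a^4)^{1/4}$ and $\beta_k=(\mathbb E\|U_k\|_b^4)^{1/4}$. By (B.2) and Lemma 3,
$$\alpha_k\le Cb_k^{1/2}+3\sqrt\theta\,\alpha_{k-1},\qquad \beta_k\le C(b_k^2/N_k)^{1/4}+2\sqrt\theta\,\beta_{k-1}+3m_k^{-1/4}\alpha_{k-1}.$$
The ratios $b_{k-1}/b_k$ and $N_k/N_{k-1}$ are bounded. For small enough $\theta$, induction gives $\alpha_k^4\le Cb_k^2$ and $\beta_k^4\le Cb_k^2/N_k$.

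Choose the largest $k$ with $m_0+\dots+m_k\le n$, so that $N_k\asymp n$. Bounded values of $n$ are absorbed in the constants. The kriging error $E_n(x)$ is the projection of $U_k(x)$ onto the orthogonal complement of the observations. Hence
$$\mathbb Ev_n^2=\mathbb E\|E_n\|_a^4\le C\tau_n^2,\qquad \mathbb E\|E_n\|_b^4\le C\tau_n^2/n .$$

*Step 4: additional sites.* Adding $m$ sites reduces the integrated variance by $\sum_{j\le m}\|T_{E_n}\zeta_j\|_2^2$, where the $\zeta_j$ are the orthonormal innovations. This is at most the sum of the $m$ largest squared singular values of $T_{E_n}$, and so at most $\sqrt m\,\|E_n\|_b^2$. Taking expectations completes the proof. ∎

## Appendix C. Information in the frequency slabs

### C.1 A determinant estimate

Let $\Sigma_n(h)$ be the covariance matrix at $s_1,\dots,s_n$ under the spectral density $h$.

**Lemma 5.** Under Assumption 2, with $g$ as in (3.1),
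$$\sum_{i=0}^{n-1}\mathbb E\log\frac{v_i}{V_i(f-g)}=\mathbb E\log\frac{\det\Sigma_n(f)}{\det\Sigma_n(f-g)}=o(n).$$

*Proof.* A determinant is the product of successive conditional variances. This and exchangeability give the equality.

Write $\Sigma=\Sigma_n(f)$ and $G=\Sigma_n(g)$. The eigenvalues of $\Sigma^{-1}G$ lie in $[0,1-\eta]$, where $-\log(1-x)\le x/\eta$. It therefore suffices to prove $\mathbb E\operatorname{tr}(\Sigma^{-1}G)=o(n)$.

*Step 1: $\Sigma$ has few small eigenvalues.* Let $\mu_1\ge\dots\ge\mu_n$ be its eigenvalues. Splitting $Z=P_kZ+(I-P_k)Z$ and using Lemma 3(i)–(ii), we get $\Sigma\preceq A+H$. Here $A$ and $H$ are positive semidefinite, $\operatorname{rank}A\le CN_k$ and $\operatorname{tr}H\le Cnb_k$. Take the largest $k$ with $CN_k\le j/2$. Weyl's inequality gives
$$\mu_j\le Cn\tau_j/j\le C(n/j)^p\tau_n .$$
If there is no such $k$, then $j$ is bounded and the same bound follows from $\mu_j\le n$. Therefore $\sum_j\log^+(\mu_j/\tau_n)\le Cn$.

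On the other hand, $v_i\ge v_n$ for $i<n$, so (B.1) gives
$$\mathbb E\sum_j\log(\mu_j/\tau_n)=\sum_{i<n}\mathbb E\log(v_i/\tau_n)\ge-Cn .$$
It follows that $\mathbb E\sum_j\log^+(\tau_n/\mu_j)\le Cn$. With $t_n=\tau_n/\sqrt{\log n}$, the expected number of eigenvalues below $t_n$ is thus $O(n/\log\log n)$.

*Step 2: $G$ is nearly of low rank.* We have $g\le\sum_if\mathbf 1_{\{|\lambda_i|\le R\}}$. Lemma 3(iv), with $N_k\asymp n$, gives $G\preceq A'+H'$ for positive semidefinite matrices satisfying
$$\operatorname{rank}A'\le Cn/\log n,\qquad \mathbb E\operatorname{tr}H'\le Cn\tau_n/\log n .$$

*Step 3: the trace.* Let $E$ be the intersection of $\ker A'$ with the span of the eigenvectors of $\Sigma$ whose eigenvalues are at least $t_n$. Then $\mathbb E\operatorname{codim}E=o(n)$.

Choose a basis $x_1,\dots,x_n$, orthonormal for $x^{\mathsf T}\Sigma y$, that starts with a basis of $E$. Since $x^{\mathsf T}\Sigma x\ge t_n\|x\|^2$ on $E$, we have $\sum_{j\le\dim E}x_jx_j^{\mathsf T}\preceq t_n^{-1}I$. Using $G\preceq\Sigma$ for the remaining basis vectors,
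$$\operatorname{tr}(\Sigma^{-1}G)=\sum_jx_j^{\mathsf T}Gx_j\le t_n^{-1}\operatorname{tr}H'+\operatorname{codim}E .$$
The right side has expectation $o(n)$. ∎

### C.2 Proof of Proposition 1

The order of $\mathbb Ev_n$ follows from (B.1) and Lemma 4.

Fix $\epsilon\in(0,1)$. The summands in Lemma 5 are nonnegative. So there are indices $i=i_n\in[n,(1+\epsilon)n]$ along which they tend to zero. Put $y_i=1-V_i(f-g)/v_i\in[0,1)$. Since $y_i^2\le-\log(1-y_i)$, Cauchy–Schwarz and Lemma 4 give $\mathbb E(y_iv_i)=o(\tau_n)$.

As $V_n(f-g)\ge V_i(f-g)$, Lemma 4 now yields
$$\mathbb E\{v_n-V_n(f-g)\}\le\mathbb Ev_n-\mathbb Ev_i+\mathbb E(y_iv_i)\le\{C\sqrt\epsilon+o(1)\}\tau_n .$$
Letting $\epsilon\downarrow0$ proves the first limit. The second follows from $V_n(f-g)\le Q_n(f-g)=v_n-Q_n(g)$. ∎

We record a consequence. If $0\le h\le Cf$ and $\limsup h/f\le a$, then
$$\mathbb E\{Q_n(h)-av_n\}_+=o(\tau_n).\tag{C.1}$$
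Indeed, for each $\epsilon>0$ there is $R$ with $h\le(a+\epsilon)f+Cf\mathbf 1_{B_R}$.

### C.3 Removing side information

Write $\operatorname{mmse}(X\mid\mathcal G)=\mathbb E\{X-\mathbb E(X\mid\mathcal G)\}^2$, and let $I(\cdot\,;\cdot)$ denote mutual information.

**Lemma 6.** Let $X,\widehat X\in L^2$, with $\widehat X$ measurable for $\mathcal G$. Let $W$ be a random element of a Polish space. For every $t>0$,
$$\operatorname{mmse}(X\mid\mathcal G)-\operatorname{mmse}(X\mid\mathcal G,W)\le4t^2I(X;W\mid\mathcal G)+2\,\mathbb E(|X-\widehat X|-t)_+^2 .$$

*Proof.* The left side equals $\|\Pi(X-\widehat X)\|_{L^2}^2$, where $\Pi=\mathbb E(\cdot\mid\mathcal G,W)-\mathbb E(\cdot\mid\mathcal G)$ is an orthogonal projection. Let $X'$ be $X-\widehat X$ clipped to $[-t,t]$. Pinsker's inequality for the two conditional laws of $X$ gives $\|\Pi X'\|_{L^2}^2\le2t^2I(X;W\mid\mathcal G)$. The remainder has modulus $(|X-\widehat X|-t)_+$. Now use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

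Under Assumption 2, let $\mathcal G_i$ be generated by $s_\star,s_1,\dots,s_i$ and $Y(s_1),\dots,Y(s_i)$. Write $\mathbf Z=(Z_1,\dots,Z_q)$, and suppose that $(W,\mathbf Z)$ is independent of the sites. Exchangeability, the chain rule and data processing give
$$\sum_{i=0}^{n-1}I\{Y(s_\star);W\mid\mathcal G_i\}=I\{Y(S_n);W\mid s_1,\dots,s_n\}\le I\{\mathbf Z(S_n);W\mid s_1,\dots,s_n\}.\tag{C.2}$$

## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 1

*The oracle.* For each $\epsilon>0$, (2.1) and $\mathcal M_1<\infty$ give
$$0\le\mathcal M_1v_n-\mathrm{MSPE}_n^{\rm O}\le\epsilon v_n+C_\epsilon v_n^2 .$$
The claim follows from Lemma 4.

*The linear predictors.* By (A.2) and (C.1), $\mathbb E(\mathrm{MSPE}_n^\rho-\mathcal M_dv_n)_+=o(\tau_n)$.

Given $0<M<\mathcal M_d$, (A.2) lets us choose $R$ and $\eta$ with $f_Y\ge M(f-g)$. Then $\mathrm{MSPE}_n^{\rm L}\ge MV_n(f-g)$. Proposition 1, followed by $M\uparrow\mathcal M_d$, gives $\mathbb E(\mathcal M_dv_n-\mathrm{MSPE}_n^{\rm L})_+=o(\tau_n)$. Since $\mathrm{MSPE}_n^{\rm L}\le\mathrm{MSPE}_n^\rho$, both claims follow.

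*The conditional mean.* In view of (2.1), it suffices to show
$$\mathbb E\,\mathrm{MSPE}_n^{\rm NL}\le\mathcal M_1\mathbb Ev_n+o(\tau_n).\tag{D.1}$$
Fix $\epsilon\in(0,1/2)$.

*Step 1: prediction with side information.* Realize $\mathbf Z=W+W'$ as a sum of independent continuous Gaussian fields. The $q$ components of $W$ are independent with spectral density $g$, and those of $W'$ are independent with spectral density $f-g$.

Replacing $W'$ by an independent copy at one of two sites shows that $\mathbb E\{Y(s)\mid W\}$ has covariance $K_F(\rho_g)$, where $\rho_g$ is the Fourier transform of $g$. So $\widetilde Y=Y-\mathbb E(Y\mid W)$ is centered and stationary, with spectral density
$$\tilde f=\sum_\ell a_\ell(f^{*\ell}-g^{*\ell}),\qquad 0\le\tilde f\le Cf .$$

By Lemma 1, $g^{*\ell}\ge(1-\eta)^\ell\varphi_{\ell,R}$. Fatou's lemma and (A.2) give
$$\limsup\tilde f/f\le\mathcal M_d-\sum_\ell a_\ell(\ell^d-\ell)(1-\eta)^\ell\pi_R^{\ell-1}.$$
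Fix $R$ large and $\eta$ small so that the right side is at most $\mathcal M_1+\epsilon$.

If $W$ is known, we can apply the latent kriging weights to $\widetilde Y(S_n)$ and add $\mathbb E(Y\mid W)$ at the target. This predictor has MSPE $Q_n(\tilde f)$. By (C.1),
$$\operatorname{mmse}\{Y(s_\star)\mid\mathcal G_n,W\}\le(\mathcal M_1+\epsilon)\mathbb Ev_n+o(\tau_n).\tag{D.2}$$

*Step 2: uniform integrability.* Let $X_n$ be the error of kriging $Y$ with the latent weights. Write $X_n=X_n'+X_n''$, separating Hermite degrees at most $L$ from the rest. By (A.1),
$$\mathbb E(X_n'')^2\le C\tau_n\sum_{\ell>L}a_\ell w_\nu(\ell)^d .$$
Given the sites, $X_n'$ is a Gaussian polynomial of degree at most $L$ with second moment at most $Cv_n$. For such polynomials $\|\cdot\|_{L^4}\le3^{L/2}\|\cdot\|_{L^2}$ (Janson, 1997, Chapter 5). Lemma 4 then gives $\mathbb E(X_n')^4\le C_L\tau_n^2$.

Now $(|X_n|-t)_+^2\le2(X_n')^4/t^2+2(X_n'')^2$. Choosing first $L$ and then $K$ large, we obtain
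$$\mathbb E(|X_n|-K\sqrt{\tau_n})_+^2\le\epsilon\tau_n\quad\text{for all }n.\tag{D.3}$$

*Step 3: removing $W$.* The right side of (C.2) equals
$$\frac q2\,\mathbb E\log\frac{\det\Sigma_n(f)}{\det\Sigma_n(f-g)},$$
which is $o(n)$ by Lemma 5. Hence $I\{Y(s_\star);W\mid\mathcal G_i\}\to0$ along some indices $i=i_n\in[(1-\epsilon)n,n]$.

Apply Lemma 6 at stage $i$, with the predictor of Step 2 and $t=K\sqrt{\tau_i}$. By (D.2) and (D.3),
$$\mathbb E\,\mathrm{MSPE}_n^{\rm NL}\le\mathbb E\,\mathrm{MSPE}_i^{\rm NL}\le(\mathcal M_1+\epsilon)\mathbb Ev_i+2\epsilon\tau_i+o(\tau_n).$$
We have $\tau_i\le C\tau_n$, and $\mathbb Ev_i\le\mathbb Ev_n+C\sqrt\epsilon\,\tau_n$ by Lemma 4, with $C$ independent of $\epsilon$. Letting $\epsilon\downarrow0$ proves (D.1).

The statements about ratios follow from (B.1). ∎

### D.2 Proof of Theorem 2 and Corollary 1

*Step 1: the excess error.* Fix a design and a target $x$, and write $v=v_n$. In $L^2(f)$, let $\phi_s(\lambda)=e^{\mathrm i\lambda^{\mathsf T}s}$, and let $\hat\phi$ be the projection of $\phi_x$ onto the span of the $\phi_{s_j}$. Then $u=\phi_x-\hat\phi$ has $\|u\|^2=v$.

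Let $w$ be the true-covariance kriging weights, and put $\Psi_\ell=\sum_jw_j\phi_{s_j}^{\otimes\ell}$. Then
$$\mathrm{MSPE}_n^{\rm L}=\sum_\ell a_\ell\|\phi_x^{\otimes\ell}-\Psi_\ell\|^2 .$$
The $\ell$th tensor power of the span contains $\Psi_\ell$. The projection of $\phi_x^{\otimes\ell}$ onto it is $\hat\phi^{\otimes\ell}$, at squared distance $1-(1-v)^\ell$. By (2.1),
$$\mathrm{MSPE}_n^{\rm L}-\mathrm{MSPE}_n^{\rm O}=\sum_\ell a_\ell\|\hat\phi^{\otimes\ell}-\Psi_\ell\|^2 .$$

*Step 2: restriction to arrays with two large rows.* Choose $L$ with $\sum_{\ell\le L}(\ell^d-\ell)a_\ell>M$. For $T>0$ and $2\le\ell\le L$, let $\Gamma_\ell$ be the set of $\ell\times d$ arrays with at least two rows outside $[-T,T]^d$. Then
$$\|\hat\phi^{\otimes\ell}-\Psi_\ell\|^2\ge\tfrac12\|\mathbf 1_{\Gamma_\ell}(\phi_x^{\otimes\ell}-\Psi_\ell)\|^2-\|\mathbf 1_{\Gamma_\ell}(\phi_x^{\otimes\ell}-\hat\phi^{\otimes\ell})\|^2 .$$
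The first squared norm on the right is $Q(h_\ell;w)$, where $h_\ell$ is the contribution of $\Gamma_\ell$ to $f^{*\ell}$.

For the second, expand $\hat\phi^{\otimes\ell}=(\phi_x-u)^{\otimes\ell}$. A term with two or more factors $u$ has squared norm at most $v^2$. In a term with one factor $u$, the other factors have modulus one, and on $\Gamma_\ell$ one of their rows lies outside $[-T,T]^d$. Its restricted squared norm is therefore at most $\ell(1-\pi_T)v$.

Put $h=\sum_{2\le\ell\le L}a_\ell h_\ell$. Using $K_F(1)v\le\mathrm{MSPE}_n^{\rm O}$, we obtain
$$\mathrm{MSPE}_n^{\rm L}-\mathrm{MSPE}_n^{\rm O}\ge\tfrac12V_n(h)-C_L(1-\pi_T+v)\,\mathrm{MSPE}_n^{\rm O}.\tag{D.4}$$
Fix $T$ with $C_L(1-\pi_T)\le\epsilon/2$.

*Step 3: integration over the target.* By Lemma 1, for each $R$ we have $h_\ell\ge\varphi_{\ell,R}$ once $|\lambda|_{\min}$ is large. So $\liminf h_\ell/f\ge\ell^d-\ell$, and $h\ge Mf$ outside some $B_{R'}$. Put $c_0=4^{-2\nu}c_1/8$. Lemma 2, applied to $h/M$ with $N=4n$, shows that $V_n(h)\ge8c_0M\tau_n$ on a set of targets of measure at least $1/2$.

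If $\epsilon\,\mathrm{IMSPE}^{\rm O}\ge c_0M\tau_n$, the theorem follows from (2.1). Otherwise $\int_Dv\le C\tau_n$. For large $n$, uniformly in the design, we then have $C_Lv\le\epsilon/2$ outside a set of measure at most $1/4$. On a set of measure at least $1/4$, (D.4) therefore gives
$$\mathrm{MSPE}_n^{\rm L}\ge(1-\epsilon)\mathrm{MSPE}_n^{\rm O}+4c_0M\tau_n .$$
Use (2.1) on the complement and integrate. This proves Theorem 2.

For Corollary 1(a), suppose $\mathrm{IMSPE}^{\rm O}(S_n)\le K\tau_n$. Divide by $\mathrm{IMSPE}^{\rm O}(S_n)$ and let $\epsilon\downarrow0$. The lower limit of the ratio is at least $1+c_0M/K$.

For (b), if $\mathcal M_d=\infty$, then $M$ is arbitrary and $\inf_{S_n}\mathrm{IMSPE}^{\rm L}(S_n)/\tau_n\to\infty$. If $\mathcal M_d<\infty$, Theorem 1 supplies the designs. ∎

### D.3 Proof of Theorem 3

(a) Let $0<|t|\le1$. In $1-\rho_i(t)=\int(1-\cos t\lambda)f_i(\lambda)\,d\lambda$, restrict the integral first to $|\lambda|\le1$ and then to $1\le|t\lambda|\le2$. This gives $1-\rho_i(t)\ge c|t|^{2\bar\nu}$. Since $\rho_i$ stays away from $-1$ on $[-1,1]$, it follows that $|\rho_i(t)|\le\exp(-c|t|^{2\bar\nu})$ there.

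By Schur's test, the operator on $L^2(D)$ with kernel $\rho(x-y)^\ell$ has norm at most $C\ell^{-d/(2\bar\nu)}$. Each of the $n$ orthonormalized observations of a field with this covariance explains at most that much integrated variance. Therefore
$$\int_DV_n(f^{*\ell})\,ds_\star\ge1-Cn\ell^{-d/(2\bar\nu)} .$$
The claim follows from $V_n(f_Y)\ge\sum_\ell a_\ell V_n(f^{*\ell})$.

(b) Let $n\ge2$, $k_*=\lceil\log_2n\rceil$ and $\sigma^2=2^{-pk_*}$. Choose an orthonormal basis of $L^2(D)$ adapted to the ranges of the $P_k$. Add independent $N(0,\sigma^2)$ noise to each coefficient of each $Z_j$.

For $0\le k\le k_*$, let $W_k$ collect the noisy coefficients in the range of $P_k$, and let $\widehat{\mathbf Z}_k$ be the corresponding expansion. Let $W_{-1}$ be trivial and $\widehat{\mathbf Z}_{-1}=0$. By Lemma 3, each coordinate of $\mathbf Z(x)-\widehat{\mathbf Z}_k(x)$ is centered Gaussian with variance at most $Cb_k+C\sigma^2N_k\le Cb_k$.

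The coefficients have variance at most one, so
$$I(W_k;\mathbf Z)\le\tfrac q2\operatorname{rank}(P_k)\log(1+\sigma^{-2})\le CN_k\log n .$$
By (C.2), the quantities $J_{i,k}=I\{Y(s_\star);W_k\mid\mathcal G_i\}$ satisfy $\sum_{i<n}J_{i,k}\le CN_k\log n$.

Put $r_{i,k}=\operatorname{mmse}\{Y(s_\star)\mid\mathcal G_i,W_k\}$. Apply Lemma 6 conditionally on $(\mathcal G_i,W_{k-1})$, with
$$\widehat X=F\{\widehat{\mathbf Z}_{k-1}(s_\star)\},\qquad t^2=C'b_k\log n .$$
The information term is at most $J_{i,k}$, because $W_{k-1}$ is part of $W_k$. For large $C'$, the Lipschitz property and Gaussian tails bound the remainder by $Cb_k/n$. Thus
$$r_{i,k-1}-r_{i,k}\le Cb_k(J_{i,k}\log n+1/n),\qquad r_{i,k_*}\le Cb_{k_*}.$$

Sum over $k$ and average over $i<n$. Since $r_{i,-1}\ge\mathbb E\,\mathrm{MSPE}_n^{\rm NL}$,
$$\mathbb E\,\mathrm{MSPE}_n^{\rm NL}\le Cb_{k_*}+C\frac{(\log n)^2}{n}\sum_{k\le k_*}2^{(1-2\nu)k}(k+1)^{2d-2}\le Cn^{-\min(2\nu,1)}(\log n)^{2d+1}.\qquad∎$$

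## Appendix E. The skew-Gaussian field and factorial designs

### E.1 Proof of Corollary 2

The Hermite coefficients of $|z|$ give $a_\ell\asymp\ell^{-5/2}$ for even $\ell$, and $a_\ell=0$ for odd $\ell\ge3$ (Bevilacqua and Araya, 2026, Appendix E). Theorem 3(a) with $\nu=1/2$ gives the lower bound for kriging. Theorem 3(b), together with (2.1) and (B.1), gives the order of $\mathbb E\,\mathrm{MSPE}_n^{\rm NL}$.

For the upper bound on kriging, fix $0<\theta<3/(2d)$. Here
$$f_i^{*\ell}(t)=\frac{\ell\alpha_i}{\pi(\ell^2+\alpha_i^2t^2)}\le C\ell^\theta(1+|t|)^{-1-\theta}.\tag{E.1}$$
Since $\sum_\ell\ell^{d\theta}a_\ell<\infty$, the density $f_Y$ is at most a constant times a product Matérn density of smoothness $\theta/2$. Lemma 4 for that density gives $\mathbb E\,\mathrm{MSPE}_n^{\rm L}\le n^{-\theta+o(1)}$. Let $\theta\uparrow3/(2d)$. ∎

### E.2 Proof of Proposition 2

Let $h=\prod_ih_i$ be a product of positive, even probability densities. Let $u_i(\lambda_i)$ be the spectral residual from kriging $x_i$ on $T_{i,m}$ under $h_i$. The function
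$$\prod_{i\le k}u_i(\lambda_i)\prod_{i>k}e^{\mathrm i\lambda_ix_i}$$
equals $e^{\mathrm i\lambda^{\mathsf T}s_\star}$ minus a combination of the exponentials at design points. It is orthogonal in $L^2(h)$ to each of them, because every design point has a coordinate $i\le k$ in $T_{i,m}$. It is therefore the kriging residual under $h$.

Consequently, $V_n(f^{*\ell})/v_n$ and $Q_n(f^{*\ell})/v_n$ are products of $k$ corresponding one-dimensional ratios. We use the following fact (Stein, 1993; Bevilacqua and Araya, 2026, Lemma 8). Suppose that two continuous, even, positive densities are comparable to $(1+|t|)^{-p}$, and that the ratio of the second to the first tends to $a\in(0,\infty)$. On nested dense designs, the MSPE under the second density, with the weights of either, is asymptotic to $a$ times the kriging variance under the first.

Each one-dimensional ratio thus tends to $\ell$. Both products tend to $\ell^k$, and both are at most $Cw_\nu(\ell)^d$ by (A.1). Dominated convergence in
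$$\sum_\ell a_\ell V_n(f^{*\ell})\le\mathrm{MSPE}_n^{\rm L}\le\mathrm{MSPE}_n^\rho=\sum_\ell a_\ell Q_n(f^{*\ell})$$
gives the constant $\mathcal M_k$. The oracle limit follows from (2.1) and $v_n\to0$.

In the exponential case, the formula in (E.1) gives $f_i^{*\ell}\le\ell f_i$. Hence $f_Y\le\mathcal M_df$, which proves the finite-sample bound. ∎

## References

Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

Cairoli, R. and Walsh, J. B. (1975). Stochastic integrals in the plane. *Acta Mathematica* 134.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Hirano, T. and Yajima, Y. (2013). Covariance tapering for prediction of large spatial data sets in transformed random fields. *Annals of the Institute of Statistical Mathematics* 65.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

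Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* 49. arXiv:1705.04567.

Micchelli, C. A. and Wahba, G. (1981). Design problems for optimal surface interpolation. In *Approximation Theory and Applications*. Academic Press.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Springer.

Roustant, O., Ginsbourger, D. and Deville, Y. (2012). DiceKriging, DiceOptim: two R packages for the analysis of computer experiments by kriging-based metamodeling and optimization. *Journal of Statistical Software* 51.

Sacks, J., Welch, W. J., Mitchell, T. J. and Wynn, H. P. (1989). Design and analysis of computer experiments. *Statistical Science* 4.

Sonnleitner, M. and Ullrich, M. (2023). On the power of iid information for linear approximation. arXiv:2310.12740.

Stein, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statistics & Probability Letters* 17.

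Wasilkowski, G. W. and Woźniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation* 76.

Wong, E. and Zakai, M. (1974). Martingales and stochastic integrals for processes with a multi-dimensional parameter. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 29.

Xu, A. and Raginsky, M. (2022). Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory* 68.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Annals of Statistics* 21.
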